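\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\done}{\ \rule{0.5em}{0.5em}}
\title{Random Attention with Unobserved References:\\ Short Proofs of the Characterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, I give short proofs of Bansal's two characterizations of random attention with unobserved, menu-independent reference alternatives. The setting and the axioms are his: there are finitely many alternatives, abstention is possible, and choice is observed from every menu. For attention with full support on the sets containing the available references, the preference is built by removing alternatives one at a time. For independent attention, each choice probability is bounded by the probability of winning in a random subset, and the sum of these bounds yields both the product formula and transitivity. Neither proof checks transitivity case by case or invokes an earlier representation theorem.
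\end{abstract}

\section{Introduction}

A decision-maker (DM) with limited attention overlooks different options on different occasions, so her choices appear random even when her preference is fixed. \cite{MM14} characterized such behavior when alternatives are noticed independently, and \cite{Cattaneo} developed a general framework for it. Some options, such as a status quo, are never overlooked. \cite{Kovach23} studied these reference alternatives when the analyst can observe them.

\cite{Bansal} considers references that the analyst cannot observe. He characterizes a model with one reference per menu (\textbf{GRAM-UR}), a model with a fixed set of references (\textbf{RAM-UR}), and the special case of the latter in which attention is independent (\textbf{RAM-UR-IRA}). These results appear below as Theorems 1, 2 and 3.\footnote{The version of his paper dated January 3, 2025 contains only the last two, numbered 1 and 2.} The first already has a short proof. The other two carry the weight of the paper. In each, a revealed preference is assembled from pieces and shown to be transitive in seven cases. The proof of Theorem 3, the longest, also rests on the representation theorem of \cite{MM14}. I know of no other proofs of these results.

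In this paper, I prove Theorems 2 and 3 in full, including the identification of the primitives, directly from the axioms. Each proof has one main idea.
\begin{itemize}
\item \textbf{RAM-UR: list the alternatives.} From the alternatives not yet listed, take one that is chosen from that set with positive probability, giving priority to non-references. The resulting list is the preference, so transitivity needs no proof.
\item \textbf{RAM-UR-IRA: prove an inequality and add up.} Two-element menus define a complete and asymmetric relation. Every choice probability is either zero or the probability that the alternative wins under this relation in a random subset of the menu. A subset has at most one winner, while choice probabilities sum to one. Hence the two probabilities agree everywhere, and the relation has no cycle. The argument treats references and non-references alike.
\end{itemize}

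Section 2 sets out the framework and the GRAM-UR. Sections 3 and 4 state the two main characterizations and compare the new arguments with the original ones. Section 5 discusses earlier work and the ideas borrowed from it. Appendix 1 contains the proofs, and Appendix 2 recovers the Manzini--Mariotti characterization in the present setting.

\section{Generalized Random Attention with Unobserved References}

The models and axioms in Sections 2--4 are those of \cite{Bansal}. The set $X$ of alternatives is finite, and a \emph{menu} is a non-empty subset of $X$. A default $a^*\notin X$ stands for abstention, and $A^*=A\cup\{a^*\}$.

\begin{definition}
A stochastic choice function $p$ assigns to every menu $A$ a probability distribution $p(\cdot,A)$ on $A^*$.
\end{definition}

As in Bansal's proofs, $p(a^*,\emptyset)=1$, and $a^*$ is ignored when written inside a menu. Thus $p(\cdot,\{a^*,y\})$ means $p(\cdot,\{y\})$. A \emph{preference} is a strict total order $\succ$ on $X$, extended to $X^*$ by placing $a^*$ last. The best element of a set $S$ is denoted by $\max S$.

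\begin{definition}\label{def:rep}
Let each menu $A$ have a set of references $R_A\subseteq A$. An attention function gives, for each menu $A$, a probability distribution $\mu(\cdot,A)$ whose support is exactly $\{D:R_A\subseteq D\subseteq A\}$. Together with a preference $\succ$, it represents $p$ if
\begin{equation}\label{eq:rep}
p(x,A)=\sum_{D\subseteq A:\ \max D^*=x}\mu(D,A)
\end{equation}
for every menu $A$ and every $x\in A$.
\end{definition}

Both sides of \eqref{eq:rep} sum to one over $A^*$, so the equation then holds for $x=a^*$ as well.

\begin{definition}
The function $p$ is a \textbf{GRAM-UR} if it has a representation in which each $R_A$ is a singleton $\{r_A\}$.
\end{definition}

\subsection{Characterization}

For $x,y\in X$, write $x\,Q\,y$ if $p(x,A)>0=p(y,A)$ for some menu $A$ containing both.\footnote{The availability of $y$ is left implicit in Bansal's statement of ANC and is explicit in his proof. Likewise, I spell out below that the two alternatives in C-WARP, R-ASYM and R-IND are distinct.}

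\textbf{Acyclicity of No Choice (ANC):} The relation $Q$ has no cycle.

\textbf{No Default (ND):} $p(a^*,A)=0$ for every menu $A$.

\begin{theorem}[Bansal]
A stochastic choice function is a GRAM-UR exactly when ANC and ND hold.
\end{theorem}

I include this result for completeness. Its proof is essentially Bansal's.

\section{Unobserved References: A Fixed Reference Set}

\begin{definition}
The function $p$ is a \textbf{RAM-UR} if, for some $E\subseteq X$, it has a representation with $R_A=A\cap E$ for every menu $A$.
\end{definition}

\subsection{Characterization}

\textbf{Existence of a Dominating Alternative (EDA):} If $x\in A^*$ and $p(x,A)=0$, then some $y\in A\setminus\{x\}$ has $p(y,\{x,y\})=1$.

\textbf{Certainty WARP (C-WARP):} If $y\in A$, $p(y,A)=1$ and $x\in A^*\setminus\{y\}$, then $p(x,B)=0$ for every menu $B$ with $x,y\in B^*$.

\textbf{Expansion (EXP):} If $x\in A$, $y\in B$ and $p(x,A)=p(y,B)=1$, then $x$ or $y$ has probability one in $A\cup B$.

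\begin{theorem}[Bansal]
A stochastic choice function is a RAM-UR exactly when EDA, C-WARP and EXP hold. The set $E$ is then unique. The preferences that occur in a representation are precisely those for which
\[
e\succ x\iff p(e,\{e,x\})=1\qquad\text{for all } e\in E,\ x\in X\setminus\{e\}.
\]
\end{theorem}

The original proof treats $E=\emptyset$ separately, defines a relation by three clauses, checks its asymmetry and transitivity by cases, and extends it to a total order. The list constructed in Appendix 1 replaces all of these steps. The construction applies EXP only to two singleton menus, so that special case of EXP is enough for the characterization.

\section{Unobserved References: Independent Attention}

\begin{definition}
The function $p$ is a \textbf{RAM-UR-IRA} if there are a preference $\succ$ and a map $\gamma:X\to(0,1]$ such that, for every menu $A$ and every $x\in A$,
\begin{equation}\label{eq:ira}
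p(x,A)=\gamma(x)\prod_{y\in A:\ y\succ x}(1-\gamma(y)).
\end{equation}
\end{definition}

Here $\gamma(x)$ is the probability of noticing $x$, and the references are the alternatives with $\gamma(x)=1$.

\subsection{Characterization}

\textbf{R-Asymmetry (R-ASYM):} If distinct $x,y\in A$ both have positive probability in $A$, then $p(x,A\setminus\{y\})=p(x,A)$ or $p(y,A\setminus\{x\})=p(y,A)$.

\textbf{R-Independence (R-IND):} If $y\in A\cap B$, and $x\in(A\cap B)^*\setminus\{y\}$ has positive probability in both $A$ and $B$, then\footnote{The cases $x\in X$ and $x=a^*$ are the two parts of Bansal's axiom.}
\[
\frac{p(x,A\setminus\{y\})}{p(x,A)}=\frac{p(x,B\setminus\{y\})}{p(x,B)}.
\]

\textbf{Non-Triviality (NT):} Every $x\in X$ has positive probability in $\{x\}$.

\textbf{Existence of a Dominating Alternative* (EDA*):} If $p(a^*,A)=0$, then some $x\in A$ has $p(x,\{x\})=1$.

\textbf{Regularity (REG):} If $B\subseteq A$ are menus and $x\in B^*$, then $p(x,B)\geq p(x,A)$.

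\begin{theorem}[Bansal]
A stochastic choice function is a RAM-UR-IRA exactly when R-ASYM, R-IND, NT, EDA* and REG hold. The pair $(\succ,\gamma)$, and with it the set of references, is then unique.
\end{theorem}

The obstacle in this theorem is that R-ASYM and R-IND say nothing about zero probabilities. The original proof therefore works out where the zeros are. It derives two auxiliary axioms, applies the Manzini--Mariotti theorem to the menus without references, joins the resulting order to a second relation, and verifies transitivity. It then determines which alternatives are chosen from the remaining menus.

The proof below does not need to locate the zeros. It first obtains \eqref{eq:ira} with $\leq$ in place of equality, which a zero satisfies automatically, and adding up does the rest. For example, if $x\succ y\succ z\succ x$, the bounds for $x$, $y$, $z$ and the default in the menu $\{x,y,z\}$ sum to $1-\gamma(x)\gamma(y)\gamma(z)$. This is too little for a probability distribution. The argument uses R-ASYM and EDA* only on two-element menus, so both axioms may be restricted to those menus.

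\section{Literature Overview}

The three theorems are due to \cite{Bansal}. What this paper contributes is the removal rule in the proof of Theorem 2 and the summed inequality in the proof of Theorem 3.

The closest antecedent of the latter proof is \cite{MM14}. Reading attention probabilities from singleton menus, deleting alternatives one at a time, and obtaining transitivity without an acyclicity axiom all go back to that paper. The calculation on two-element menus in my Step 2 is a form of Bansal's Claim 4, which he adapts from them. A winner in Step 3 is a Condorcet winner, and adding the probabilities of the disjoint events that different alternatives win is routine in voting theory; see, for instance, \cite{Sauermann}.

For Theorem 2, I construct the attention function by dividing each choice probability equally among consideration sets. Bansal does the same, following \cite{Kovach23}, and Lemma 1 only records this construction. The definition of $E$ by singleton menus is also his. Building an order by repeatedly removing a top element is a classical device, familiar from topological sorting \citep{Kahn}.

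Independent attention has been characterized under other assumptions on the data. \cite{Horan} does not observe the default, \cite{Kovach23} observe the reference, and \cite{LTZ} add mental association and alternatives that are visible but unavailable. \cite{Ryan} relaxes the linearity of the preference in a related model of random categorization. None of these results is used below.

\section*{Appendix}
\subsection*{Appendix 1}

The following lemma serves Theorems 1 and 2. The proof of Theorem 3 can be read on its own.

\begin{lemma}
Fix a preference $\succ$ and reference sets $R_A\subseteq A$. Some attention function completes them to a representation of $p$ if and only if, for every menu $A$ and every $x\in A^*$,
\begin{equation}\label{eq:zero}
p(x,A)=0\iff r\succ x\text{ for some }r\in R_A.
\end{equation}
\end{lemma}

\textbf{Proof.} Fix $A$, and group the sets $D$ with $R_A\subseteq D\subseteq A$ according to $\max D^*$. The group of $x$ is empty if some $r\in R_A$ is above $x$. Otherwise it contains $(R_A\cup\{x\})\setminus\{a^*\}$. An attention function gives positive mass to exactly the non-empty groups, so \eqref{eq:rep} implies \eqref{eq:zero}. Conversely, under \eqref{eq:zero} the group of $x$ is non-empty exactly when $p(x,A)>0$. Dividing each positive $p(x,A)$ equally within its group gives a distribution with the required support that satisfies \eqref{eq:rep}.\done

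\bigskip
\textbf{Proof of Theorem 1}

\textit{Necessity:} Since $r_A\succ a^*$, condition \eqref{eq:zero} gives ND. If $x,y\in A$ and $p(x,A)>0=p(y,A)$, it gives $x\succeq r_A\succ y$. Hence $Q$ is contained in $\succ$ and has no cycle.

\textit{Sufficiency:} As $Q$ is acyclic and $X$ is finite, some preference $\succ$ contains $Q$. Let $r_A$ be the worst element of $A$ with positive probability, which exists by ND. Every $x\in A$ with $p(x,A)=0$ has $r_A\,Q\,x$, and so lies below $r_A$. The default also lies below $r_A$ and has probability zero. Thus \eqref{eq:zero} holds with $R_A=\{r_A\}$, and Lemma 1 applies.\done

\bigskip
\textbf{Proof of Theorem 2}

Throughout, \eqref{eq:zero} is read with $R_A=A\cap E$.

\textit{Necessity:} For $y\in A$, condition \eqref{eq:zero} implies
\begin{equation}\label{eq:one}
p(y,A)=1\iff y\in E\text{ and }y=\max A.
\end{equation}
Indeed, the right side makes every other probability on $A^*$ zero. Conversely, if $p(y,A)=1$, then $p(a^*,A)=0$, so $A\cap E\neq\emptyset$. Both $\max A$ and $\max(A\cap E)$ have positive probability, so both equal $y$.

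For EDA, take as $y$ the reference supplied by \eqref{eq:zero} and apply \eqref{eq:one}. In C-WARP, \eqref{eq:one} gives $y\in E$ and $y\succ x$, so $p(x,B)=0$ by \eqref{eq:zero}. In EXP, $\max\{x,y\}$ belongs to $E$ and equals $\max(A\cup B)$, so it has probability one in $A\cup B$.

\textit{Sufficiency:} Let $E=\{x\in X:p(x,\{x\})=1\}$. For $y\in X$, C-WARP applied to the default gives
\begin{equation}\label{eq:default}
p(y,B)=1\text{ for some }B\ \Longrightarrow\ p(a^*,A)=0\text{ for every }A\ni y.
\end{equation}
Taking $A=\{y\}$ shows that any such $y$ belongs to $E$.

\textbf{Step 1:} \textit{Every menu $S$ contains an $x$ such that $p(x,S)>0$ and, if $x\in E$, then $p(x,S)=1$.}

Let $T=\{x\in S:p(x,S)>0\}$. This set is non-empty, since either $T=S$, or EDA and \eqref{eq:default} give $p(a^*,S)=0$. If $T$ has an element outside $E$, take it. Otherwise $T\subseteq E$, and $p(a^*,S)=0$ by \eqref{eq:default}. If $T$ contained distinct $x$ and $y$, then EXP would give one of them probability one in $\{x,y\}$, and C-WARP would exclude the other from $T$. So $T$ has a single element, whose probability in $S$ is one.

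\textbf{Step 2:} \textit{The list.}

Start from $S_1=X$. Choose $x_i\in S_i$ as in Step 1 and put $S_{i+1}=S_i\setminus\{x_i\}$, until nothing is left. Order $X$ by $x_1\succ x_2\succ\cdots$. By Lemma 1, it remains to check \eqref{eq:zero} for a menu $A$ and $x\in A^*$.

Suppose $x_i\succ x$ with $x_i\in A\cap E$. Then $p(x_i,S_i)=1$ and $x\in S_i^*\setminus\{x_i\}$, so C-WARP gives $p(x,A)=0$.

Conversely, suppose $p(x,A)=0$. EDA gives $y\in A\setminus\{x\}$ with $p(y,\{x,y\})=1$, and $y\in E$ by \eqref{eq:default}. If $x\succ y$, then $x=x_i$ and $y\in S_i$ for some $i$. C-WARP then gives $p(x_i,S_i)=0$, contrary to the choice of $x_i$. Hence $y\succ x$.

\textit{Identification:} In any representation, \eqref{eq:one} for singletons determines $E$, and \eqref{eq:one} for pairs gives the equivalence stated in the theorem. Condition \eqref{eq:zero} involves no other comparisons within $X$. By Lemma 1, every preference satisfying that equivalence therefore occurs in a representation.\done

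\bigskip
\textbf{Proof of Theorem 3}

\textit{Necessity:} Put $\gamma(a^*)=1$. The sum of \eqref{eq:ira} over $x\in A$ telescopes to $1-\prod_{y\in A}(1-\gamma(y))$, so \eqref{eq:ira} also holds for $x=a^*$. Now NT holds because $\gamma>0$, REG because all factors lie in $[0,1]$, and EDA* because a product vanishes only if a factor does. If $p(x,A)>0$ and $y\in A\setminus\{x\}$, the ratio $p(x,A\setminus\{y\})/p(x,A)$ equals $1/(1-\gamma(y))$ when $y\succ x$, and equals $1$ when $x\succ y$. This gives R-IND and R-ASYM.

\textit{Sufficiency:} Put $\gamma(x)=p(x,\{x\})$ for $x\in X^*$. Then $\gamma(a^*)=1$, and $\gamma>0$ by NT.

\textbf{Step 1:} \textit{If $x\in A^*$ and $p(x,A)>0$, then}
\begin{equation}\label{eq:factor}
p(x,A)=\gamma(x)\prod_{y\in A\setminus\{x\}}\frac{p(x,\{x,y\})}{\gamma(x)}.
\end{equation}

By REG, $p(x,B)>0$ for every menu $B\subseteq A$ with $x\in B^*$. For $y\in B\setminus\{x\}$, R-IND applied to $B$ and $\{x,y\}$ therefore gives
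\[
p(x,B)=p(x,B\setminus\{y\})\,\frac{p(x,\{x,y\})}{\gamma(x)}.
\]
Deleting the elements of $A\setminus\{x\}$ one at a time proves \eqref{eq:factor}.

\textbf{Step 2:} \textit{Two-element menus.}

Take distinct $x,y\in X$. Then $p(a^*,\{x,y\})=(1-\gamma(x))(1-\gamma(y))$, by \eqref{eq:factor} if the left side is positive and by EDA* if it is zero. Since probabilities sum to one, the losses $\ell_x=\gamma(x)-p(x,\{x,y\})$ and $\ell_y=\gamma(y)-p(y,\{x,y\})$ satisfy
\[
\ell_x+\ell_y=\gamma(x)\gamma(y)>0.
\]
One of the losses is zero. If $x$ and $y$ both have positive probability in $\{x,y\}$, this is R-ASYM. If, say, $p(y,\{x,y\})=0$, then $\ell_x=\gamma(x)\gamma(y)-\gamma(y)\leq0$, while $\ell_x\geq 0$ by REG.

So one alternative loses nothing and the other loses $\gamma(x)\gamma(y)$. Write $x\succ y$ if $x$ is the one that loses nothing, and put every element of $X$ above $a^*$. This defines an asymmetric relation that compares any two distinct elements of $X^*$. For all $x\in X^*$ and $y\in X\setminus\{x\}$,
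\begin{equation}\label{eq:pair}
\frac{p(x,\{x,y\})}{\gamma(x)}=
\begin{cases}
1-\gamma(y)&\text{if }y\succ x,\\
1&\text{if }x\succ y.
\end{cases}
\end{equation}

\textbf{Step 3:} \textit{Adding up.}

Fix a menu $A$. Draw $D\subseteq A$ by including each $y\in A$ independently with probability $\gamma(y)$. Say that $x\in A^*$ \emph{wins} if $x\in D^*$ and no $y\in D$ has $y\succ x$. Then
\begin{equation}\label{eq:bound}
p(x,A)\ \leq\ \gamma(x)\prod_{y\in A:\ y\succ x}(1-\gamma(y))\ =\ \Pr(x\text{ wins}).
\end{equation}
The inequality is trivial if $p(x,A)=0$, and follows from \eqref{eq:factor} and \eqref{eq:pair} otherwise. Any two distinct elements of $D^*$ are compared by $\succ$, so at most one wins. Hence
\[
1=\sum_{x\in A^*}p(x,A)\ \leq\ \sum_{x\in A^*}\Pr(x\text{ wins})=\Pr(\text{there is a winner})\ \leq\ 1.
\]
Equality in the first inequality forces equality in \eqref{eq:bound} for every $x$, which is \eqref{eq:ira}. Equality in the second shows that the draw $D=A$ has a winner, since this draw has probability $\prod_{y\in A}\gamma(y)>0$. For $A=\{x,y,z\}$, this rules out $x\succ y\succ z\succ x$. So $\succ$ is transitive, and is a preference.

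\textit{Uniqueness:} In any representation, \eqref{eq:ira} gives $\gamma(x)=p(x,\{x\})$. Since $\gamma>0$, it also gives, for distinct $x,y\in X$, that $x\succ y$ if and only if $p(x,\{x,y\})=p(x,\{x\})$.\done

\subsection*{Appendix 2}

Suppose that $p(x,A)>0$ for every menu $A$ and every $x\in A^*$. Then R-ASYM and R-IND are the i-Asymmetry and i-Independence axioms of \cite{MM14}, while NT and EDA* hold automatically. The sufficiency proof of Theorem 3 uses REG twice: to obtain positive probabilities in Step 1, and to handle a zero probability in Step 2. Neither use is needed here. Moreover, $\gamma(x)=1-p(a^*,\{x\})<1$ for all $x\in X$.

The same proof thus shows that such a $p$ satisfies i-Asymmetry and i-Independence if and only if it has the form \eqref{eq:ira} with $\gamma:X\to(0,1)$, and that the representation is unique. This is the Manzini--Mariotti theorem for finite $X$ with all menus observed, which the original proof of Theorem 3 takes as an input.

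\begin{thebibliography}{99}

\bibitem[Bansal(2024)]{Bansal}
Bansal, V. (2024): ``Random Attention and Unobserved Reference Alternatives,'' arXiv:2407.01528.

\bibitem[Cattaneo et al.(2020)]{Cattaneo}
Cattaneo, M. D., Ma, X., Masatlioglu, Y. and E. Suleymanov (2020): ``A Random Attention Model,'' \textit{Journal of Political Economy}, 128(7), 2796--2836.

\bibitem[Horan(2019)]{Horan}
Horan, S. (2019): ``Random Consideration and Choice: A Case Study of `Default' Options,'' \textit{Mathematical Social Sciences}, 102, 73--84.

\bibitem[Kahn(1962)]{Kahn}
Kahn, A. B. (1962): ``Topological Sorting of Large Networks,'' \textit{Communications of the ACM}, 5(11), 558--562.

\bibitem[Kovach and Suleymanov(2023)]{Kovach23}
Kovach, M. and E. Suleymanov (2023): ``Reference Dependence and Random Attention,'' \textit{Journal of Economic Behavior and Organization}, 215, 421--441.

\bibitem[Li et al.(2026)]{LTZ}
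Li, J., Tang, R. and M. Zhang (2026): ``Associative Networks in Decision Making,'' arXiv:2608.09739.

\bibitem[Manzini and Mariotti(2014)]{MM14}
Manzini, P. and M. Mariotti (2014): ``Stochastic Choice and Consideration Sets,'' \textit{Econometrica}, 82(3), 1153--1176.

\bibitem[Ryan(2026)]{Ryan}
Ryan, M. (2026): ``Category-Dependent Preferences and Stochastic Choice,'' \textit{Mathematical Social Sciences}, 140, 102514.

\bibitem[Sauermann(2022)]{Sauermann}
Sauermann, L. (2022): ``On the Probability of a Condorcet Winner among a Large Number of Alternatives,'' arXiv:2203.13713.

\end{thebibliography}
\end{document}
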